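# Optimal Mean-square Accuracy Exponents of Networked Strict-feedback Systems With Bounded Uncertainties Under Fixed-threshold State Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under state triggering, a state is reported only after it has moved by a fixed threshold. We determine the optimal worst-case root-mean-square (RMS) tracking error at $R$ events per agent per unit time, for large $R$ and fixed agent thresholds. The agents are strict-feedback systems of order $n\ge2$ with globally bounded uncertainties, and they exchange triggered outputs over a leader-rooted directed graph. Controllers are deterministic, share an exact clock and have no input constraint. For a constant leader and time-varying uncertainties that first enter the $m$th equation, the optimal error is $R^{-\beta_{n,m}}$ up to a factor $O((\ln R)^{m-1})$, with an explicit exponent. The exponent is $1/(3n-2)$ in the fully mismatched case. In the matched case it exceeds $1/2$ and tends to about $0.753$ as $n\to\infty$. For a leader of bounded speed and threshold $\Delta_0$ that some agent does not hear directly, the optimal error has order $\Delta_0+R^{-1/(3n-2)}$, even without uncertainty.

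## I. Introduction

Event-triggered sampling saves communication by transmitting a signal only when it has changed enough [2]. In input-triggered control this is applied to the actuation signal, and the controller can still measure the plant continuously; see [3] for a recent design. In state-triggered control the measurements themselves are intermittent.

Triggered broadcasting has been studied for integrator networks [4] and for uncertain agents in normal form [5]. Sun, Huang and Song [1] treat strict-feedback agents with mismatched uncertainties, where even an agent's own states pass through fixed-threshold triggers. They give a mean-square error bound that contains the thresholds, and they point out a trade-off between accuracy and communication [1, Remark 8]. The recent prescribed-performance protocol of [6], for first-order agents, also has an error bound that contains the thresholds. Neither [1] nor [6] determines what accuracy a given number of events can buy, or whether mismatched uncertainty is intrinsically more expensive than matched uncertainty.

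The closest impossibility results address other questions. The work [7] bounds the information rate needed to stabilize a linear plant when event times carry information. The work [8] shows, under technical assumptions, that event triggering cannot improve the $\ell_2$ gain of optimal periodic control at the same transmission rate. The architecture of [1] has a different difficulty: the controller can request a sample only by moving the plant. That motion causes tracking error and makes the sensors of the higher states fire. Using the input to extract information from a coarse sensor is an old idea [9], recently pursued in [10], and so is dither [11]. To our knowledge, its optimal cost under state triggering has not been determined.

For bounded uncertainties, fixed agent thresholds and deterministic controllers with a common clock and unconstrained inputs, our contributions are as follows.

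- i) For a constant leader and time-varying uncertainties, we find the optimal accuracy exponent for every order $n$ and every entry level $m$ of the uncertainty. RMS error $\varepsilon$ costs an event rate of order $\varepsilon^{-(3n-2)}$ when $m=1$, but $o(\varepsilon^{-2})$ when $m=n$, whatever $n$ is.
- ii) For a leader of bounded speed that some agent does not hear directly, the optimal error has order $\Delta_0+R^{-1/(3n-2)}$ when neighbors exchange outputs. The lower bound holds for zero nonlinearities, so it limits every improvement of [1] that keeps its information pattern.
- iii) In the setting of i), near-optimality determines the exponent of the worst-case event rate of each of the first $m$ sensors. For $m\ge2$, the rate of the output sensor must tend to zero as the budget grows.

Section II formulates the problem. Section III proves the lower bounds, and Section IV gives a distributed controller that attains their exponents. Section V evaluates the exponents, and Section VI concludes.

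## II. Preliminaries and Problem Formulation

### A. Basic Graph Theory

There are $N$ agents and one leader. The weight $a_{ij}\ge0$ is positive exactly when agent $i$ hears agent $j$, and $\mu_i\ge0$ is positive exactly when agent $i$ hears the leader.

**Assumption 1.** Every agent is reachable from the leader by a directed path.

This is implied by the graph assumptions of [1]. Put
$$w_{ij}=\frac{a_{ij}}{\mu_i+\sum_l a_{il}},\qquad w_{i0}=\frac{\mu_i}{\mu_i+\sum_l a_{il}}.$$
By Assumption 1, the substochastic matrix $W=[w_{ij}]_{i,j\ge1}$ has spectral radius below one. Hence $(I-W)^{-1}$ is entrywise nonnegative, and it maps the vector $(w_{i0})_i$ to the all-ones vector $\mathbf 1$.

### B. Problem Formulation

For $n\ge2$, agent $i$ obeys
$$\dot x_{i,k}=x_{i,k+1}+f_{i,k}(t,x_{i,1},\dots,x_{i,k}),\quad k=1,\dots,n,\tag{1}$$
with input $u_i=x_{i,n+1}$ and output $y_i=x_{i,1}$. Fix $D>0$. For $1\le m\le n$, let $\mathcal F_m$ be the class of smooth $f$ with $|f_{i,k}|\le D$ for all $i,k$ and $f_{i,k}=0$ for $k<m$. Thus $m=n$ is the matched case and $m=1$ is the fully mismatched case.

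Sensor $k$ of agent $i$ sends $x_{i,k}$ at time $0$. It fires again whenever
$$|x_{i,k}(t)-\bar x_{i,k}|=\Delta_k,\tag{2}$$
where $\bar x_{i,k}$ is the last value sent and $\Delta_k>0$ is fixed. This is the rule of [1], with the convention that reaching the threshold triggers. The leader's trajectory $y_0$ is sent in the same way, with threshold $\Delta_0>0$ and held value $\bar y_0$. Agent $i$ receives the messages of its own sensors, the output messages of the agents it hears, and the leader's messages if $\mu_i>0$.

A *controller* is any deterministic rule by which each agent maps its received messages, with their exact times, to a locally integrable input that is applied until its next message arrives. Events must not accumulate in finite time. We consider two problems.

**Problem S (set point).** The uncertainty ranges over $\mathcal F_m$, and $y_0$ is an unknown constant. We put $Y=0$ and $\Delta_*=0$.

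**Problem T (tracking).** The uncertainty ranges over any subclass of $\mathcal F_1$ that contains $f=0$. The leader is any smooth bounded function with $|\dot y_0|\le Y$, where $Y>0$. At least one agent has $\mu_i=0$. We put $m=1$ and $\Delta_*=\Delta_0$.

Let $\#_{i,k}(I)$ count the events of sensor $k$ of agent $i$ in an interval $I$, and define
$$\nu_{i,k}=\limsup_{T\to\infty}\frac{\#_{i,k}((0,T])}{T},\qquad \|e\|=\limsup_{T\to\infty}\Big(\frac1T\int_0^Te^2dt\Big)^{1/2}.$$
A controller has *rate* $R$ and *error* $E$ if $\sum_k\nu_{i,k}\le R$ and $\|y_i-y_0\|\le E$ for all agents, initial states, uncertainties and leaders of the problem. The leader's events do not depend on the controller and are not counted. Our objective is to find $E^*(R)$, the infimum of the errors of controllers of rate $R$.

Positive constants $c,C$, and the meaning of "large $R$", may depend on $n,D,Y,\Delta_1,\dots,\Delta_n$ and the graph. They do not depend on $\Delta_0$ or on the initial states.

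Define $\beta=\beta_{n,m}$ by
$$\beta=\sum_{k=1}^m\alpha_k,\qquad \alpha_k=1-(n-k)\max\Big\{\frac{1+\beta}{n},\ \frac{1+2\beta}{n+k-1}\Big\}.\tag{3}$$
The sum is continuous, nonincreasing in $\beta$ and positive at $\beta=0$, so there is exactly one positive root.

**Lemma 1.** We have $m/(4n)\le\beta_{n,m}\le m/n$ and
$$\beta_{n,1}=\frac1{3n-2},\quad \beta_{n,2}=\frac3{4n-4},\quad \beta_{n,n}>\frac12,\quad\lim_{n\to\infty}\beta_{n,n}\approx0.753 .$$
Moreover $\alpha_1<\dots<\alpha_m\le1$, and $\alpha_1<0$ if $m\ge2$.

**Proof.** See Appendix A.

For $R>1$, both bounds use the scales
$$\eta=R^{-\beta},\quad h=\Big(\frac\eta R\Big)^{1/n},\quad \delta_k=\min\Big\{h,\Big(\frac{\eta^2}R\Big)^{\frac1{n+k-1}}\Big\},\quad \tau_k=\frac1{R\,\delta_k^{\,n-k}}=R^{-\alpha_k}.\tag{4}$$
Then $\tau_1>\dots>\tau_m\ge1/R$ and $\tau_1\cdots\tau_m=\eta$. Let $\kappa\ge1$ be the largest $k\le m$ with $\eta\le h^{k-1}$. Substitution gives
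$$\tau_k=\frac{\delta_k^{2k-1}}{\eta^2}\ge h\quad(k\le\kappa),\qquad \delta_k=h,\ \ \tau_k=\frac{h^k}{\eta}<h\quad(\kappa<k\le m).\tag{5}$$

**Remark 1.** The nonlinearities in [1] are time-invariant. The lower bound for Problem T needs only $f=0$, so it lies within that model. The lower bound for Problem S uses a time-varying disturbance, and we do not claim it for time-invariant $f$.

## III. Lower Bounds Under Intermittent State Feedback

The first lemma shows that the mean sampling intervals of the sensors multiply.

**Lemma 2.** In Problem S, fix a controller, an initial state, a set point and an agent $i$. Let $T_1\ge\dots\ge T_m>0$. Suppose that $\nu_{i,k}\le1/T_k$ for all $k\le m$ and all $f\in\mathcal F_m$. Then some $f\in\mathcal F_m$ gives
$$\|y_i-y_0\|\ge c\,T_1T_2\cdots T_m.$$

**Proof.** See Appendix B.

The second lemma shows that samples of a lower state must be paid for by output error or by events of the top sensor.

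**Lemma 3.** There is a constant $\bar\delta>0$ with the following property. Let $f\in\mathcal F_m$, $k\le\min\{m,n-1\}$, $r\in\mathbb R$ and $e=\|y_i-r\|$. Then for any input and any $0<\delta\le\bar\delta$,
$$\nu_{i,k}\le C\big(\delta^{n-k}\nu_{i,n}+\min\{e\,\delta^{-k},\ e^2\delta^{1-2k}\}\big).\tag{6}$$

**Proof.** See Appendix C.

These lemmas give the following result.

**Theorem 1.** Consider the agents (1) under the triggering rule (2), in Problem S or Problem T. For all large $R$,
$$E^*(R)\ge\max\{\Delta_*,\ cR^{-\beta_{n,m}}\}.$$

**Proof.** Take a controller of rate $R$ and error $E$. In proving $E\ge c\eta$ we may assume $E\le\eta$.

**1) Problem S.** Apply (6) with $r=y_0$ and $\delta=\delta_k$. By (4) and (5), $\nu_{i,k}\le C/\tau_k$ for $k\le\min\{m,n-1\}$. The same holds for $k=m=n$, because then $1/\tau_n=R$. Lemma 2 with $T_k=\tau_k/C$ gives $E\ge c\,\tau_1\cdots\tau_m=c\eta$.

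**2) Problem T.** Let $f=0$. The leaders $\pm\Delta_0\tanh(Yt/\Delta_0)$ never fire after time $0$, so they produce the same outputs. Their RMS distance is $2\Delta_0$, hence $E\ge\Delta_0$.

Now $R=\eta^{-(3n-2)}$. For any leader with $|y_0|\le Y\eta$ we have $\|y_i\|\le(1+Y)\eta$. Then (6) with $k=1$, $r=0$ and $\delta=\eta^3$ gives $\nu_{i,1}\le C_1/\eta$ for every agent, with a constant $C_1\ge1$.

Put $\lambda=\eta/(2NC_1)$. Fix a smooth $\varphi\not\equiv0$ with support in $(0,1)$ and $|\varphi'|\le1$. On the successive cells $(j\lambda,(j+1)\lambda]$, set $y_0(t)=\pm Y\lambda\varphi(t/\lambda-j)$, with the sign chosen as follows.

- If some sign causes an output event of some agent in the cell, choose it.
- Otherwise, a fixed agent $i$ with $\mu_i=0$ receives only its own messages in the cell, so its trajectory there is the same for both signs. By the parallelogram law, one sign makes the integral of $(y_i-y_0)^2$ over the cell at least $Y^2\lambda^3\int\varphi^2$. Choose that sign.

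The resulting leader is admissible and satisfies $|y_0|\le Y\eta$. Cells of the first kind therefore have upper density at most $\lambda NC_1/\eta=1/2$. Hence $E^2\ge\frac12Y^2\lambda^2\int\varphi^2$, which gives $E\ge c\eta$. ∎

**Corollary 1.** In Problem S, consider controllers of rate $R\to\infty$ and error $R^{-\beta+o(1)}$. Let $\bar\nu_{i,k}$ be the worst-case value of $\nu_{i,k}$. Then $\bar\nu_{i,k}=R^{\alpha_k+o(1)}$ for every $k\le m$. In particular, $\bar\nu_{i,1}\to0$ if $m\ge2$.

**Proof.** Part 1 above gives $\bar\nu_{i,k}\le R^{\alpha_k+o(1)}$. Put $1/T_k=\max\{R^{\alpha_k-1},\bar\nu_{i,1},\dots,\bar\nu_{i,k}\}$, which is at most $R^{\alpha_k+o(1)}$. By Lemma 2, the product of these numbers is at least $R^{\beta-o(1)}$. By (3), each $1/T_k$ equals $R^{\alpha_k+o(1)}$. Since the $\alpha_k$ increase strictly, the maximum is attained by $\bar\nu_{i,k}$ for large $R$. ∎

**Remark 2.** The proof for Problem S never uses the restriction on who hears whom. It also covers a central controller that receives every message.

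## IV. Distributed Control Attaining the Exponents

Each agent follows its estimate of the leader plus a common probing signal $p$. The signal has a small RMS value, but it forces the sensors to fire.

### A. Probing Mechanism

Fix a smooth $\psi$ with support in $(0,1)$ and $\max|\psi^{(j)}|\ge1$ for $0\le j\le n$. Let $G=4m$, and let $Q_j$ be a smooth $4G$-periodic function equal to $t^j/j!$ on $[0,3G]$. For coefficients $\theta_j,\theta_j'\in[0,1]$, to be fixed in Lemma 4, put
$$q(t)=\sum_{j=\kappa+1}^m\big(\theta_jQ_j(t)+\theta_j'Q_j(t-2G)\big).$$
Let $C_0$ bound $|q|,\dots,|q^{(n)}|$ for all such coefficients. Set $M=2\max_{k\ge1}\Delta_k+3$ and $K=M+2C_0+1$.

Divide time into *slots* $S_s=[2sh,2(s+1)h]$, $s\in\mathbb Z$. The *type* $k(s)$ of a slot is the least $k\le\kappa$ for which $\lceil\tau_k/h\rceil$ divides $s$. Define
$$p(t)=\eta\,q\Big(\frac th\Big)+K\sum_{s\in\mathbb Z}\Big[\delta_{k(s)}^{\,k(s)-1}\psi\Big(\frac{t-2sh}{\delta_{k(s)}}\Big)+\eta\,\psi\Big(\frac th-2s-1\Big)\Big].\tag{7}$$
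The first term in the bracket is a *pulse* in the first half of the slot, and is omitted if the slot has no type. The second term is supported in the second half.

Pulses of type $k$ are at least $\tau_k$ apart. By (5), they contribute at most $C\delta_k^{2k-1}/\tau_k=C\eta^2$ in mean square. By (4), they contribute at most $C\delta_k^{k-n}/\tau_k=CR$ to the mean of $|p^{(j)}|$ for $j\le n$. The other terms of (7) are $O(\eta)$, and their derivatives up to order $n$ are $O(\eta h^{-n})=O(R)$. Therefore
$$\|p\|\le C\eta,\qquad\limsup_{T\to\infty}\frac1T\int_0^T|p^{(j)}|\,dt\le CR\quad(1\le j\le n).\tag{8}$$

The pulses serve the sensors $k\le\kappa$. A sensor $j$ with $\kappa<j\le m$ fires many times per slot, but it pauses near the turning points of $p^{(j-1)}$. To measure these pauses, for $0\le t-t'\le4h$ let $\chi_j(t',t)=1$ if
$$t-t'\le2\tau_j\quad\text{or}\quad\Big|p^{(j-1)}(t)-p^{(j-1)}\Big(\frac{t+t'}2\Big)\Big|\le M,$$
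and let $\chi_j(t',t)=0$ otherwise. Define
$$V_{m+1}=1,\qquad V_j(t)=\int_{t-4h}^t\chi_j(t',t)V_{j+1}(t')\,dt'.\tag{9}$$
Write $[F]=\sup_s\frac1{2h}\int_{S_s}|F|$ for the largest slot average of $|F|$, and put $\Lambda=(\ln R)^{m-1}$.

**Lemma 4.** For large $R$, the coefficients of $q$ can be chosen so that $[V_k]\le C\Lambda\,\tau_k\cdots\tau_m$ for all $\kappa<k\le m$.

**Proof.** See Appendix D.

### B. Controller Design

Fix such coefficients and let $\gamma=\eta^{-1/m}$. Since $\beta\le m/n$ and the $\tau_k$ decrease,
$$\gamma^n\le R,\qquad\gamma h\le1,\qquad\tau_k\cdots\tau_m\le\eta^{(m-k+1)/m}=\eta\gamma^{k-1}.\tag{10}$$

Let $\sigma_j(t)$ be the time of the latest output message of agent $j$. The leader estimator is
$$\dot{\hat y}_i=(1+Y)\eta\gamma\ \mathrm{sat}\Big(\frac{r_i-\hat y_i}{\eta}\Big),\qquad r_i=w_{i0}\bar y_0+\sum_{j=1}^Nw_{ij}\big(\bar x_{j,1}-p(\sigma_j)\big),\tag{11}$$
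where $\hat y_i(0)=0$ and sat clips its argument to $[-1,1]$.

For the state observer, put $\hat x_{i,k}=\bar x_{i,k}$ for $m<k\le n$ and $\hat x_{i,n+1}=u_i$. For $k\le m$, let
$$\dot{\hat x}_{i,k}=\hat x_{i,k+1},\qquad\hat x_{i,k}\leftarrow x_{i,k}\ \text{ at each message of sensor }k.\tag{12}$$

The initial state is known from the messages at time $0$. Choose a smooth $g_i$ that vanishes for $t\ge\min\{h,\tau_m\}$ and satisfies $(p+g_i)^{(k-1)}(0)=x_{i,k}(0)$ for $k\le n$. Put $x^*_{i,1}=\hat y_i+p+g_i$ and $x^*_{i,k}=(p+g_i)^{(k-1)}$ for $2\le k\le n+1$. The control law is
$$u_i=x^*_{i,n+1}-\sum_{k=1}^nc_k\gamma^{n-k+1}(\hat x_{i,k}-x^*_{i,k}),\tag{13}$$
where $s^n+\sum_kc_ks^{k-1}=(s+1)^n$.

**Theorem 2.** Consider the agents (1) under the triggering rule (2) and Assumption 1, in Problem S or Problem T. For all large $R$ and all initial states, the controller (11)–(13) has the following properties:

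- i) all closed-loop signals are bounded;
- ii) $\|y_i-y_0\|\le\Delta_*+C\Lambda\eta$ and $\sum_k\nu_{i,k}\le CR$ for every agent;
- iii) each sensor has a positive minimum inter-event time.

Consequently,
$$\max\{\Delta_*,\ cR^{-\beta_{n,m}}\}\le E^*(R)\le\Delta_*+CR^{-\beta_{n,m}}(\ln R)^{m-1}.\tag{14}$$

**Proof.** We treat stability, performance and Zeno behavior in turn.

**1) Stability analysis.** In Steps 1–4 we drop the agent index. Put $z_k=x_k-x_k^*$, $\tilde x_k=x_k-\hat x_k$ and $\zeta_k=z_k/(\eta\gamma^{k-1})$.

**Step 1: Error equations.** For $m<k\le n$ we have $|\tilde x_k|\le\Delta_k$. For $k\le m$, the error $\tilde x_k$ is reset to zero at each message of sensor $k$. Between these messages,
$$\dot{\tilde x}_k=\tilde x_{k+1}\quad(k<m),\qquad|\dot{\tilde x}_m|\le D':=D+M.\tag{15}$$
We have $f_k=0$ for $k<m$ and $\eta\gamma^k\ge1$ for $k\ge m$. Thus (1), (11) and (13) give
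$$\dot\zeta=\gamma(A\zeta+\omega),\quad\zeta(0)=0,\quad|\omega|\le C\Big(1+\sum_{k\le m}\frac{|\tilde x_k|}{\eta\gamma^{k-1}}\Big),\tag{16}$$
where $A$ is the companion matrix of $(s+1)^n$.

By (15), $|\tilde x_k(t)|\le D't^{m-k+1}$ for $k\le m$. Hence $\zeta$, $x$, $u$ and $\dot x$ are bounded on bounded intervals. Events cannot accumulate, and the solution exists for all time.

Let $T^*\in(0,\infty]$ be the first time at which $\max_{k\le m}|z_k|=1$. Steps 2–4 concern $[0,T^*)$. In slot averages, closed-loop signals are extended by zero outside this interval.

**Step 2: Forced events.** Suppose that sensor $k\le m$ is silent on an interval where $g=0$. There $x_k$ oscillates by at most $2\Delta_k$ and $z_k$ by at most $2$. For $k\ge2$, it follows that $p^{(k-1)}$ oscillates by at most $M$. The same holds for $k=1$ within a slot, because $\hat y$ moves by at most $2h(1+Y)\le1$ there.

Let $k\le\kappa$. A slot whose index is a positive multiple of $\lceil\tau_k/h\rceil$ has a type $k'\le k$. The $(k-1)$th derivative of its pulse oscillates by at least $K\delta_{k'}^{k'-k}\ge K$. The $q$-term changes this oscillation by at most $2C_0\eta h^{1-k}\le2C_0$. Since $K-2C_0>M$, sensor $k$ fires in that slot. Its silent intervals therefore have length at most $2h(\lceil\tau_k/h\rceil+1)\le6\tau_k$.

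Let $\kappa<k\le m$. In the second half of every slot, $p^{(k-1)}$ oscillates by at least $\eta h^{1-k}(K-2C_0)>M$. So the silent intervals of sensor $k$ have length at most $4h$. Moreover, silence on $(t',t]$ implies $\chi_k(t',t)=1$. Indeed, if $t-t'>2\tau_k$, then $g=0$ on the second half of this interval, and the oscillation bound applies there.

**Step 3: Observer errors.** Integrate (15) from the latest reset. Downward induction gives $|\tilde x_k|\le D'V_k$ for $\kappa<k\le m$.

For $k\le\kappa$, an interval of length $6\tau_k$ is covered by at most $5\tau_k/h$ slots. So $|\tilde x_k|\le10\tau_k[\tilde x_{k+1}]$ if $k<m$, and $|\tilde x_m|\le6\tau_mD'$ if $\kappa=m$. Lemma 4 and (10) now yield
$$[\tilde x_k]\le C\Lambda\tau_k\cdots\tau_m\le C\Lambda\eta\gamma^{k-1}\quad(k\le m),\qquad[\omega]\le C\Lambda.\tag{17}$$

**Step 4: Local tracking errors.** We have $|e^{At}|\le Ce^{-t/2}$. Split the variation-of-constants integral for (16) into slots. Since $\gamma h\le1$,
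$$|\zeta(t)|\le C[\omega]\,\gamma h\sum_{j\ge0}e^{-\gamma h(j-1)}\le C\Lambda.\tag{18}$$
For $k\le m$ this gives $|z_k|\le C\Lambda/\gamma$, which is below $1/2$ for large $R$. Hence $T^*=\infty$, and Steps 2–4 hold for all time.

**Step 5: Leader estimates.** Let $\tilde y_i=\hat y_i-y_0$. Since $\bar x_{j,1}-p(\sigma_j)=(\hat y_j+g_j+z_{j,1})(\sigma_j)$,
$$r_i-y_0=\sum_{j=1}^Nw_{ij}\tilde y_j(\sigma_j)+b_i,\tag{19}$$
where
$$b_i=w_{i0}(\bar y_0-y_0)+\sum_{j=1}^Nw_{ij}\big(g_j(\sigma_j)+z_{j,1}(\sigma_j)+y_0(\sigma_j)-y_0(t)\big).$$
By Step 2, $t-\sigma_j\le6\tau_1$, and $Y\tau_1=Y\eta$ in both problems. So $b_i$ is bounded, and $\limsup|b_i|\le w_{i0}\Delta_*+C\Lambda\eta$. By (11),
$$|\tilde y_i|\ge|r_i-y_0|+\eta\quad\Longrightarrow\quad\frac d{dt}|\tilde y_i|\le Y-(1+Y)\eta\gamma<0.\tag{20}$$
The last inequality holds because either $Y=0$ or $\eta\gamma=1$.

Let $\xi=(I-W)^{-1}\mathbf 1$, so that $\xi_i=1+\sum_jw_{ij}\xi_j\ge1$. Choose $B$ larger than every $|\tilde y_i(0)|$ and every $\sup|b_i|+\eta$. Suppose that there is a first time at which some $|\tilde y_i|$ reaches $B\xi_i$. At that time (19) gives $|r_i-y_0|+\eta<B\xi_i$, and the same bound holds with a uniform margin at all earlier times. By (20), $|\tilde y_i|$ is decreasing just before that time, which is a contradiction.

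Thus $\tilde y_i$ is bounded. The $\tilde x_{i,k}$ are bounded by (15) and Step 2. Together with (18) and (13), this proves i).

**2) Performance analysis.** Let $\rho_i=\limsup|\tilde y_i|$. By (19) and (20),
$$\rho_i\le\sum_{j=1}^Nw_{ij}\rho_j+w_{i0}\Delta_*+C\Lambda\eta.$$
Applying $(I-W)^{-1}$ gives $\rho_i\le\Delta_*+C\Lambda\eta\,\xi_i$. Since $y_i-y_0=\tilde y_i+p+g_i+z_{i,1}$, the error bound follows from (8) and (18).

Each event of sensor $k$ uses at least $\Delta_k$ of the total variation of $x_{i,k}$. By (8) and (11), the long-run mean of $|\dot x^*_{i,k}|$ is at most $CR$. By (10) and (16)–(18), that of $|\dot z_{i,k}|$ is at most $C\Lambda\eta\gamma^k\le C\Lambda\eta R\le CR$. This proves ii).

**3) Exclusion of Zeno behavior.** By i), each $|\dot x_{i,k}|$ is bounded. Consecutive events of that sensor are at least $\Delta_k/\sup|\dot x_{i,k}|$ apart, and the same argument applies to the leader. This proves iii).

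Finally, running the design with $R/C$ in place of $R$ and using Theorem 1 gives (14). ∎

**Remark 3.** By (14), $E^*(R)\to\Delta_*$ as $R\to\infty$. The agents' thresholds therefore impose no floor on the mean-square error, but they impose a polynomial cost in events.

**Remark 4.** The construction establishes attainability and is not tuned for practice. Its inputs grow with $R$, and its output makes brief excursions of the size of the thresholds. Unlike [1], it uses a common clock and known global bounds on the uncertainty and on the leader's speed.

## V. Numerical Illustration

Table I lists exact solutions of (3).

**Table I. The optimal exponent $\beta_{n,m}$**

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $n=2$ | 1/4 | 3/4 | | | |
| $n=3$ | 1/7 | 3/8 | 25/34 | | |
| $n=4$ | 1/10 | 1/4 | 32/71 | 52/71 | |
| $n=5$ | 1/13 | 3/16 | 13/40 | 1/2 | 25/34 |

The second-order agents simulated in [1] belong to $\mathcal F_1$ with $D=0.65$. For that class, Problem T has optimal error of order $\Delta_0+R^{-1/4}$.

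In Problem S with $n=m=2$, the exponent rises to $3/4$, with $\alpha_1=-1/4$ and $\alpha_2=1$. A near-optimal controller then spends almost all of its events on the second state. Its output sensor fires at the vanishing worst-case rate $R^{-1/4+o(1)}$.

## VI. Conclusion

For strict-feedback networks with bounded uncertainties and fixed triggering thresholds, we have determined the optimal exponent relating RMS accuracy to event rate among deterministic controllers. The bounds match up to constants for Problem T and for Problem S with $m=1$. For $m\ge2$, a factor $(\ln R)^{m-1}$ remains between them. Closing this gap, and treating bounded inputs or randomized controllers, are left open.

## Appendix A

**Proof of Lemma 1.** The maximum in (3) is positive and nonincreasing in $k$, so $\alpha_1<\dots<\alpha_m\le1$. It also lies between $(1+\beta)/n$ and $(1+2\beta)/n$. With $S=m(m+1)/(2n)$, summation gives
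$$\frac m{4n}\le\frac S{1+2m-2S}\le\beta\le\frac S{1+m-S}=\frac m{2n-m}\le\frac mn.$$
For $m=n$, the second expression equals $(n+1)/(2n)>1/2$.

We have $\alpha_1=(1-2(n-1)\beta)/n$, and $\alpha_2=(2-(n-2)\beta)/n$ when $\beta\le1/(n-1)$. These give $\beta_{n,1}$ and $\beta_{n,2}$. For $m<n$ and $\beta=\beta_{n,m}$ we have $\alpha_{m+1}>\alpha_m>0$, so $\beta_{n,m}$ increases with $m$. For $m\ge2$ it follows that $\beta>1/(2n-2)$, and hence $\alpha_1<0$.

For $m=n$, divide (3) by $n$. The Riemann sums converge uniformly for $\beta\in[0,1]$, so each limit point of $\beta_{n,n}$ satisfies
$$\int_0^1\Big(1-(1-s)\max\Big\{1+\beta,\frac{1+2\beta}{1+s}\Big\}\Big)ds=0.$$
With $s_0=\beta/(1+\beta)$, this becomes $(1-s_0)^2=4[(1+s_0)\ln(1+s_0)-s_0]$. On $[0,1]$ the left side decreases and the right side increases. The unique root is $s_0\approx0.4296$, which gives $\beta\approx0.753$. ∎

## Appendix B

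**Proof of Lemma 2.** The adversary forces many events whenever it can, and hides a perturbation otherwise. A related alternative between transmissions and performance appears in [8], and indistinguishable pairs of inputs are standard in information-based complexity [12]. Here the alternative is nested over $m$ time scales.

Take $f_{i,m}=d(t)$, set all other uncertainties to zero, and drop the index $i$. A *continuation* on an interval is a smooth $d$ with $|d|\le D$ and compact support in its interior. A *history* is a continuation on some $[0,t]$. The *cost* of an interval $J$ is $\sum_{k\le m}T_k\#_k(J)$. By hypothesis, the long-run cost per unit time is at most $m$.

Let $\lambda_k$ be the largest number $2^j$, $j\in\mathbb Z$, with $m8^k\lambda_k\le T_k$. Then $\lambda_k/\lambda_{k+1}$ is a multiple of $8$. A *$k$-cell* is an interval $(j\lambda_k,(j+1)\lambda_k]$.

Given the history up to its start, call a $k$-cell *quiet* if every continuation on it has cost below $m8^k\lambda_k$. An event of any of the sensors $1,\dots,k$ costs at least $T_k$. Hence **in a quiet $k$-cell, sensors $1,\dots,k$ are silent under every continuation.** Put $H_k=D\prod_{j=k}^m(\lambda_j/16)$.

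*Claim.* A quiet $k$-cell $J$ has two continuations $d^\pm$ that produce identical messages in the whole network, and whose state differences $v_j=x_j^+-x_j^-$ satisfy:

- (a) $v_j=0$ at the end of $J$ for all $j\ge k$;
- (b) $v_k\ge0$ on $J$, and $v_k\ge H_k$ on at least a quarter of $J$.

We first note a consequence. Identical messages give identical inputs. Under these inputs, a convex combination of $d^\pm$ gives the same convex combination of the trajectories. That trajectory stays strictly inside every triggering band between events and has the same values at events. So it is the closed-loop solution and produces the same messages.

By (b), $\int_Jv_k\ge H_k\lambda_k/4$. Moving $d^+$ toward $d^-$ therefore gives a pair with identical messages, property (a), $v_k\ge0$, and $\int_Jv_k=H_k\lambda_k/4$ exactly. Call this a *unit pair*.

We prove the claim by downward induction on $k$. For $k=m$, take $d^-=0$. Let $d^+$ be the derivative of a smooth nonnegative bump that is supported inside $J$, has slope at most $D$ in absolute value, and is at least $D\lambda_m/16$ on the middle quarter. For given inputs, $d$ affects only $x_1,\dots,x_m$, whose sensors are silent. So the messages agree, and (a) and (b) hold.

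Now let $k<m$, and divide $J$ into $L=\lambda_k/\lambda_{k+1}$ subcells. We build $d^\pm$ one subcell at a time. We maintain identical messages, and $v_j=0$ for $j>k$ at subcell boundaries.

Under this invariant, appending the same continuation to both histories produces the same messages and the same $x_{k+1},\dots,x_n$ on the next subcell. Indeed, sensors $1,\dots,k$ are silent in both because $J$ is quiet, and $x_1,\dots,x_k$ affect no other state. In particular, the next subcell is quiet for both histories or for neither, and a unit pair for one history is a unit pair for the other. Proceed as follows.

- On a subcell that is not quiet, append to both histories one continuation of cost at least $m8^{k+1}\lambda_{k+1}$.
- On each of the first $L/4$ quiet subcells, append the two members of a unit pair to the respective histories.
- On the next $L/4$ quiet subcells, append zero to both.
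- On each of the next $L/4$ quiet subcells, append a unit pair with its members exchanged.
- On any remaining quiet subcells, append zero to both.

Each move preserves the invariant. The result is a pair of continuations on $J$, each of cost below $m8^k\lambda_k$. Hence fewer than $L/8$ subcells are not quiet, and all three phases are completed.

Since $\dot v_k=v_{k+1}$, the function $v_k$ rises monotonically to $(L/4)H_{k+1}\lambda_{k+1}/4=H_k$. It stays there for at least a quarter of $J$ and then returns monotonically to zero. This proves the claim.

Finally, build $d$ on successive $1$-cells. On a cell that is not quiet, choose a continuation of cost at least $8m\lambda_1$. On a quiet cell $J$, the claim and the parallelogram law give a continuation with
$$\int_J(x_1-y_0)^2\ge\frac14\int_Jv_1^2\ge\frac{H_1^2\lambda_1}{16};$$
choose it. The resulting $d$ is smooth and bounded by $D$, so the cells that are not quiet have upper density at most $1/8$. Thus $\|y_i-y_0\|^2\ge\frac7{128}H_1^2$. Since $\lambda_k>T_k/(2m8^k)$, the lemma follows. ∎

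## Appendix C

**Proof of Lemma 3.** We use a local interpolation estimate of Gagliardo–Nirenberg type [13], which we derive directly. Drop the index $i$, and put $e_1=x_1-r$ and $e_j=x_j$ for $2\le j\le n$. For $I=(a,a+\delta]$ with $\delta\le1$, define
$$A_I=\delta^{1/2-k}\Big(\int_Ie_1^2\Big)^{1/2},\qquad B_I=\delta^{n-k}\#_n(I),\qquad P(t)=\sum_{j=1}^ne_j(a)\frac{(t-a)^{j-1}}{(j-1)!}.$$
By (2), $|e_n-P^{(n-1)}|\le(\#_n(I)+2)\Delta_n$ on $I$. Integrating (1) repeatedly gives, for $j\le n$,
$$\delta^{j-k}\sup_I|e_j-P^{(j-1)}|\le\delta^{n-k}(\#_n(I)+2)\Delta_n+D\sum_{l=m}^{n-1}\delta^{l-k+1}\le C(B_I+\delta).$$
The last step uses $k\le m$ and $k<n$.

All norms on polynomials of degree below $n$ are equivalent. After rescaling $I$ and using the case $j=1$ of the last bound, we obtain
$$\delta^{j-k}\sup_I|P^{(j-1)}|\le C\delta^{1/2-k}\Big(\int_IP^2\Big)^{1/2}\le C(A_I+B_I+\delta).$$
Apply both bounds with $j=k$ and $j=k+1$. Since $|\dot x_k|\le|e_{k+1}|+D$,
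$$\sup_I|e_k|+\int_I|\dot x_k|\le C(A_I+B_I+\delta).\tag{21}$$

Call an event of sensor $k$ *far* if $|e_k|\ge\Delta_k/2$ at that time. Consecutive transmitted values differ by $\Delta_k$, so at least one of any two consecutive events is far.

Suppose that $I$ contains a far event. If $\bar\delta$ is small enough, (21) forces $A_I+B_I\ge c$. Then
$$\#_k(I)\le1+\frac1{\Delta_k}\int_I|\dot x_k|\le C(A_I+B_I).$$
Moreover, either $A_I\le B_I$ or $A_I\ge c/2$, so $A_I+B_I\le C(A_I^2+B_I)$. Thus every $I$ contains at most $C(\min\{A_I,A_I^2\}+B_I)$ far events.

Partition $(0,T]$ into such intervals, with $T$ a multiple of $\delta$. Then $\sum B_I=\delta^{n-k}\#_n((0,T])$ and $\sum A_I^2=\delta^{1-2k}\int_0^Te_1^2$. By Cauchy–Schwarz, $\sum A_I\le\delta^{-k}(T\int_0^Te_1^2)^{1/2}$. The number of events is at most one plus twice the number of far events. Dividing by $T$ and letting $T\to\infty$ gives (6). ∎

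## Appendix D

**Proof of Lemma 4.** Draw the coefficients of $q$ independently and uniformly from $[0,1]$. Unrolling (9) gives
$$V_k(t_k)=\int\prod_{j=k}^m\chi_j(t_{j+1},t_j)\,dt_{k+1}\cdots dt_{m+1},$$
where each $s_j=t_j-t_{j+1}$ ranges over $(0,4h]$.

Fix the nodes $t_j$. The points $t_j/h$ span a length of at most $G$, so they lie in one interval $[2Gl,2Gl+3G]$ with $l\in\mathbb Z$. On this interval, one of the two families in $q$ consists of the polynomials $(t-2Gl)^j/j!$. By symmetry, suppose that it is the family with coefficients $\theta_j$, and condition on the other family.

The difference
$$X_j=p^{(j-1)}(t_j)-p^{(j-1)}(t_j-s_j/2)$$
does not depend on any $\theta_{j'}$ with $j'<j$. It is affine in $\theta_j$, with slope $\eta h^{-j}s_j/2=s_j/(2\tau_j)$. So, whatever the other coefficients are,
$$\int_0^1\chi_j(t_{j+1},t_j)\,d\theta_j\le\min\{1,\ 4M\tau_j/s_j\}.$$
This also covers the case $s_j\le2\tau_j$, where the right side is $1$.

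Integrate the product over $\theta_k,\theta_{k+1},\dots,\theta_m$ in that order. At each stage, only one remaining factor depends on the variable being integrated. Since $1<h/\tau_j\le R$ and $k\ge2$,
$$\mathbb E\,V_k(t)\le\prod_{j=k}^m\int_0^{4h}\min\Big\{1,\frac{4M\tau_j}s\Big\}ds\le C\Lambda\,\tau_k\cdots\tau_m\qquad\text{for every }t.\tag{22}$$

It remains to find one choice of coefficients that works in all slots. Regard the average of $V_k$ over $S_s$ as a function of the coefficients. This function is determined by $k$, by $s$ modulo $2G$, and by the types of the slots $s-2m,\dots,s$. So at most $2Gm(m+1)^{2m+1}$ different functions occur, independently of $R$.

Divide each of these functions by its bound in (22), and add them. The sum has expectation at most a constant, so it is at most that constant for some choice of coefficients. All terms are nonnegative, so this choice proves the lemma. ∎
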